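# A Short Proof of the Boundary Conditions for Portfolio Optimization under a Quantile Hedging Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $V$ be the best expected reward when wealth must stay non-negative and must cover a benchmark at maturity with probability at least $p$. Bouveret (2018) characterized $V$ at $p=1$ and at the level $p_{\min}$ where the constraint starts to cost capital, by penalizing a Hamilton-Jacobi-Bellman equation in the variable $p$. We prove both results without this equation, for Lipschitz dynamics and a continuous quantile hedging price. At $p=1$, Itô's formula and Markov's inequality show that the upper limit of $V$, if finite, is a viscosity sub-solution for the problem with an almost sure constraint. Under the regularity and comparison assumptions of that paper, the boundary values of the two problems then agree, the lower limit at the super-hedging price being taken from above that price. At $p_{\min}$, we assume that prices are uncontrolled, that zero wealth is absorbing, that $p_{\min}$ is constant and that the value without probabilistic constraint is continuous. One random switch between two strategies then shows that, before maturity, $V$ converges to that value.

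**Keywords:** Quantile Hedging; State Constraints; Boundary Conditions; Viscosity Solutions.

*AMS 2010 Subject Classification* Primary, 93E20, 49L25; Secondary, 91G10.

# 1 Introduction

Consider a price process $X$ and a wealth process $Y$, driven by a Brownian motion and steered by a strategy $\nu$. Let $Z=(X,Y)$ start from $z=(x,y)$ at time $t$. Given a reward $f$, a benchmark $g\ge 0$ and a level $p\in[0,1]$, we are interested in

$$V(t,z,p):=\sup\big\{\mathbb E[f(Z_T)]:\ Y\ge0\text{ on }[t,T],\ \ \mathbb P[Y_T\ge g(X_T)]\ge p\big\}.\tag{1.1}$$

The least capital $v(t,x,p)$ that makes this problem feasible is the quantile hedging price of Föllmer & Leukert (1999). Bouchard et al. (2009) showed how to treat the probability of success as an extra state variable, and Bouchard et al. (2010) applied this idea to optimal control. It leads to a Hamilton-Jacobi-Bellman equation for $V$ in $(t,z,p)$, which needs boundary conditions at $p=1$ and at the largest level $p_{\min}$ for which $v(\cdot,p)=v(\cdot,0)$.

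These conditions are the main results of Bouveret (2018, Theorems 3.5 and 3.6). They express the limits of $V$ through $V_1:=V(\cdot,1)$ and $V_2:=V(\cdot,0)$. The proofs there use the geometric dynamic programming principle, a two-sided dynamic programming principle based on measurable selection, and the equation in $(t,z,p)$. That equation is first extended in a relaxed form to each boundary. The variable $p$ is then removed by penalized test functions and a double limit in a discontinuous Hamiltonian.

We replace this scheme by two observations.

1. Near $p=1$, the conditional probability of success is a martingale bounded by one whose mean is almost one. By Markov's inequality, it rarely falls to a fixed level $q<1$. Itô's formula can therefore be applied directly to a test function of $(t,z)$ alone.
2. Near $p_{\min}$, a good strategy for $V_2$ lacks only a little probability of success. When prices are uncontrolled, switching to a quantile hedge on a small, almost independent event supplies it. No partial differential equation is involved.

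Theorems 3.2 and 3.3 give the resulting statements. Their hypotheses are among those of Bouveret (2018), and are weaker in places. The first requires a finite upper limit and, for the identification with $V_1$, regularity and a comparison principle. The second requires uncontrolled prices, absorption at zero, continuity of $V_2$ and a constant $p_{\min}$. The only result of viscosity theory that we quote concerns $V_1$. It is due to Bouchard et al. (2010) and is quoted in the original proof too.

Two conventions on the envelopes at $p=1$, implicit in the original proof, are made explicit in Section 3. One concerns terminal points at which $p_{\min}$ tends to one. The other is that, at the super-hedging price, the lower limit is taken from above that price. Remark 3.1 says what they exclude.

The ingredients have precedents. The exit-time argument is the usual one for sub-solutions, and Bouveret (2018) also stops the probability of success. Bouchard & Nutz (2012, Lemma 2.8) obtain continuity in a constraint level by changing controls on events of small probability. Convexity in the level through randomization appears in Bouchard et al. (2015), who randomize over a short time interval, and in Pfeiffer et al. (2021). The covering argument in our appendix comes from Bouchard & Touzi (2011). For related problems, Bouchard et al. (2026) and Bayraktar et al. (2026) derive Dirichlet conditions on the boundary of the viability domain.

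Section 2 sets up the problem, Section 3 proves the two theorems, and Appendix A identifies $p_{\min}$.

**Notations.** We write $\mathcal O:=(0,\infty)^d$ and set $\sup\emptyset:=-\infty$. Upper and lower stars denote upper and lower semi-continuous envelopes. Relations between random variables hold almost surely.

# 2 Problem Statement and Preliminary Facts

## 2.1 Problem statement

Let $W$ be the canonical $d$-dimensional Brownian motion on $[0,T]$, with augmented filtration $(\mathcal F_s)$. Let $\mathcal U$ be the set of progressively measurable $\mathbb R^d$-valued processes in $L^2([0,T]\times\Omega)$. For $\nu\in\mathcal U$, the process $Z=Z^{t,z,\nu}$ starts from $z=(x,y)\in\mathcal O\times\mathbb R$ at time $t$ and solves

$$dX_s=\mu_X(s,X_s,\nu_s)\,ds+\sigma_X(s,X_s,\nu_s)\,dW_s,\qquad dY_s=\mu_Y(s,Z_s,\nu_s)\,ds+\sigma_Y^\top(s,Z_s,\nu_s)\,dW_s.$$

The coefficients are Lipschitz continuous and $X$ remains in $\mathcal O$. We write $\mu_Z,\sigma_Z$ for the coefficients of the pair. The functions $f$ and $g\ge0$ are Borel, and $f$ has polynomial growth and is non-decreasing in $y$. As in Bouveret (2018), the rewards $f(Z_T)$ are taken to be integrable.

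Call $\{Y_T\ge g(X_T)\}$ the *success event*. Let $\mathcal U_{t,z}$ be the set of controls for which $Y\ge0$ on $[t,T]$. Let $\mathcal U_{t,z,p}$ be the subset of those that succeed with probability at least $p$. Thus (1.1) is a supremum over $\mathcal U_{t,z,p}$, and we set

$$v(t,x,p):=\inf\{y\ge0:\mathcal U_{t,z,p}\ne\emptyset\},\qquad v_1:=v(\cdot,1),\qquad v_2:=v(\cdot,0),$$

$$p_{\min}(t,x):=\sup\{p\in[0,1]:v(t,x,p)=v_2(t,x)\}.$$

**Standing Assumption 1** The function $p_{\min}$ is continuous and smaller than one on $[0,T)\times\mathcal O$.

**Standing Assumption 2** The function $v$ is finite, and it is continuous at every point where $t<T$ or $p=1$. In particular, $g=v_1(T,\cdot)$ is continuous.

Bouveret (2018) also requires $v$ to be smooth and strictly convex in $p$, which we do not need.

## 2.2 Preliminary facts

**(F1) Monotonicity.** Suppose that, from some time on, two wealth processes share the same control and the same $X$. Their difference then solves $d\Delta=\Delta(a\,ds+b^\top dW)$ with $a,b$ bounded, so it keeps its sign. Hence $V$ is non-decreasing in $y$, and $y>v(t,x,p)$ implies $\mathcal U_{t,z,p}\neq\emptyset$. Clearly, $V$ is non-increasing in $p$.

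**(F2) Conditioning.** We use the pseudo-Markov property (Claisse et al. 2016, Theorem 2.2 and Section 2.3; see Bouchard & Nutz 2012, Section 4, for square integrable controls). Let $\theta$ be a $[t,T]$-valued stopping time. For almost every $\omega$, freezing the Brownian path up to $\theta(\omega)$ turns $\nu$ into a control $\nu^\omega\in\mathcal U$ that depends only on later increments. The conditional law of $(Z_s)_{s\ge\theta}$ given $\mathcal F_\theta$ is the law of $Z^{\theta(\omega),Z_\theta(\omega),\nu^\omega}$.

For $\nu\in\mathcal U_{t,z}$, introduce the continuous martingale $P_s:=\mathbb P[Y_T\ge g(X_T)\mid\mathcal F_s]$. Then $\nu^\omega\in\mathcal U_{\theta,Z_\theta,P_\theta}$ for almost every $\omega$, and so

$$\mathbb E[f(Z_T)\mid\mathcal F_\theta]\le V(\theta,Z_\theta,P_\theta).\tag{2.1}$$

**(F3) Concavity.** For $t>0$, the map $V(t,z,\cdot)$ is concave. To see this, take $\nu^0,\nu^1\in\mathcal U_{t,z}$ and $\lambda\in[0,1]$. Let $\xi\in\mathbb R^4$ collect their two rewards and their two success indicators. The range of a finite atomless vector measure is convex (Lyapunov 1940), so some $B\in\mathcal F_t$ satisfies $\mathbb E[\xi\mathbf 1_B]=\lambda\mathbb E[\xi]$. Using $\nu^1$ on $B$ and $\nu^0$ off $B$ averages both the expected rewards and the probabilities of success.

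# 3 Characterization of the Value Function at the Boundaries

For a smooth function $\varphi(t,z)$ and $u\in\mathbb R^d$, put

$$\bar H^u(t,z,b,M):=-\mu_Z^\top(t,z,u)\,b-\tfrac12\mathrm{Tr}[\sigma_Z\sigma_Z^\top(t,z,u)M],\qquad \bar H:=\inf_{u\in\mathbb R^d}\bar H^u,$$

and $\mathcal L^u\varphi:=\partial_t\varphi-\bar H^u(\cdot,D\varphi,D^2\varphi)$. We abbreviate $\bar H_*(\cdot,D\varphi,D^2\varphi)$ to $\bar H_*\varphi$, and likewise for $\bar H^*$.

Following Bouveret (2018), the envelopes $V^*,V_*$ are computed along

$$\mathrm{int}(\mathcal D_1):=\{(t,z,p):t<T,\ p_{\min}(t,x)<p<1,\ y>v(t,x,p)\}.$$

Those of $V_i$ are computed along $\{t<T,\ y>v_i(t,x)\}$, for $i=1,2$. We also set $\mathrm{cl}(\mathcal P_1):=\{(t,z):t\le T,\ y\ge v_1(t,x)\}$.

#### Discussion

A controlled path need not stay in $\mathrm{int}(\mathcal D_1)$. We therefore work with the upper limit

$$w(t,z):=\limsup_{(t',z',p')\to(t,z,1),\ t'<T}V(t',z',p').\tag{3.1}$$

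This function is upper semi-continuous. By Standing Assumption 2, it equals $-\infty$ outside $\mathrm{cl}(\mathcal P_1)$.

**Lemma 3.1.** *We have $w=V^*(\cdot,1)$ at each point of $\mathrm{cl}(\mathcal P_1)$ near which $p_{\min}|_{\{t<T\}}$ is bounded away from one, and in particular for $t<T$. Equality holds at the other points too if $V(t,z,\cdot)$ is constant on $[0,p_{\min}(t,x)]$ for all $t<T$ and all $z$.*

**Proof.** Only $w\le V^*(\cdot,1)$ needs an argument. Take a feasible point $(t',z',p')$ in (3.1) and raise $y'$ slightly, which does not decrease $V$. If $p'>p_{\min}(t',x')$, then lowering $p'$ slightly gives a point of $\mathrm{int}(\mathcal D_1)$, again without decreasing $V$.

In the second statement we may also have $p'\le p_{\min}(t',x')$, with $t'>0$. Replace $p'$ by $p_{\min}(t',x')$, which leaves $V$ unchanged. By continuity of $v$, slightly larger levels give points of $\mathrm{int}(\mathcal D_1)$. By (F3), they decrease $V$ by an arbitrarily small amount. $\square$

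We adopt two conventions.

- **(C1)** At terminal points where $p_{\min}$ accumulates at one, $V^*(\cdot,1)$ means $w$. Thus $V^*(\cdot,1)=w$ throughout $\mathrm{cl}(\mathcal P_1)$.
- **(C2)** At points with $y=v_1(t,x)$, the lower limit defining $V_*(\cdot,1)$ is taken along $y'>v_1(t',x')$. At points with $y>v_1(t,x)$, this restriction is automatic.

**Remark 3.1.** Both conventions reflect how the envelopes are used in Bouveret (2018). The constancy in Lemma 3.1 is stated there as a general fact (Remark 2.3), and under it (C1) changes nothing.

That paper also infers $V_{1*}\le V_*(\cdot,1)$ from $V\ge V_1$, in its (3.19). This inference needs (C2), because $V_1=-\infty$ below the graph of $v_1$. For sequences that reach the graph from below, we prove the upper bound on $V$ but not the matching lower bound. The original proof does not supply that bound either.

## 3.1 Characterization of $V(\cdot,1)$

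The sub-solution system on $\mathrm{cl}(\mathcal P_1)$ is

$$\begin{cases}-\partial_t\varphi+\bar H_*\varphi\le0&\text{if }t<T,\\ \varphi\le f^*&\text{if }t=T\text{ and }\bar H_*\varphi>-\infty.\end{cases}\tag{3.2}$$

Test functions touch locally, relative to $\mathrm{cl}(\mathcal P_1)$. At $t=T$, they depend on $z$ only and touch the restriction to $\{t=T\}$.

The next two assumptions serve only to identify $V^*(\cdot,1)$ with $V_1$. The first corresponds to Standing Assumptions 3 and 4 of Bouveret (2018).

**Assumption 3.1.1.** The function $v_1$ is $C^{1,2}$ on $[0,T)\times\mathcal O$. For $y>0$ and $b,c\in\mathbb R^d$, the equation $\sigma_Y(t,z,u)-\sigma_X^\top(t,x,u)b=c$ has a unique solution $u$, which is locally Lipschitz in the data.

Let $\hat u_1(t,x)$ be this solution for $y=v_1$, $b=Dv_1$ and $c=0$.

**Theorem 3.1** (Bouchard et al. 2010, Theorem 3.1 and Lemma 6.3, in the form recalled for this setting by Bouveret 2018). *Under Assumption 3.1.1, $V_{1*}$ is a viscosity super-solution on $\mathrm{cl}(\mathcal P_1)$ of*

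$$\begin{cases}-\partial_t\varphi+\bar H^*\varphi\ge0&\text{if }t<T,\ y>v_1,\\ -\mathcal L^{\hat u_1}\varphi\ge0&\text{if }t<T,\ y=v_1,\\ \varphi\ge f_*&\text{if }t=T,\ \bar H^*\varphi<\infty\text{ and }\hat u_1\text{ is bounded near }(T,x).\end{cases}\tag{3.3}$$

**Assumption 3.1.2.** There is a class $\mathcal K_1$, containing every function bounded below by $V_{1*}$, with the following property. If $k_1\in\mathcal K_1$ is a lower semi-continuous super-solution of (3.3) and $k_2\in\mathcal K_1$ is an upper semi-continuous sub-solution of (3.2), then $k_1\ge k_2$.

The proof rests on a local bound. Given $(t_0,z_0)$ and small $r,h>0$, with $t_0+h<T$ if $t_0<T$, define the compact sets

$$Q:=\{(t,z):t\in[0,T],\ |t-t_0|\le h,\ |z-z_0|\le r\},\qquad \Gamma:=\{(t,z)\in Q:|z-z_0|=r\text{ or }t=t_0+h\}.$$

**Lemma 3.2.** *Suppose that $w<+\infty$ on $Q$. Let $\psi$ be a smooth function such that*

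1. *$\mathcal L^u\psi\le0$ on $Q$ for all $u\in\mathbb R^d$;*
2. *$w<\psi$ on $\Gamma$;*
3. *if $t_0=T$, then $f(z)\le\psi(T,z)$ for $|z-z_0|\le r$.*

*Then $w(t_0,z_0)\le\psi(t_0,z_0)$.*

**Proof.** **Step 1.** By (3.1) and compactness, there are $q\in(0,1)$ and $C\ge\max_Q|\psi|$ such that, for $t<T$ and $p\ge q$,

$$V(t,z,p)\le\psi(t,z)\ \text{ on }\Gamma,\qquad V(t,z,p)\le C\ \text{ on }Q.\tag{3.4}$$

We may assume $w(t_0,z_0)>-\infty$. Choose $(t_n,z_n,p_n)\to(t_0,z_0,1)$ with $t_n<T$, $(t_n,z_n)\in Q\setminus\Gamma$ and $p_n\ge(1+q)/2$. Do so together with controls $\nu^n\in\mathcal U_{t_n,z_n,p_n}$ whose states satisfy $\mathbb E[f(Z^n_T)]\to w(t_0,z_0)$. When $t_n>0$, (F3) gives

$$C\ge V(t_n,z_n,q)\ge\tfrac q{p_n}\mathbb E[f(Z_T^n)]+\big(1-\tfrac q{p_n}\big)V(t_n,z_n,0).$$

After enlarging $C$, we thus have $V(t_n,z_n,0)\le C$ for all such $n$.

**Step 2.** Let $P^n$ be the martingale of (F2) for $\nu^n$, and set

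$$\theta:=T\wedge\inf\{s\ge t_n:(s,Z^n_s)\in\Gamma\text{ or }P^n_s\le q\}.$$

We claim that

$$\mathbb E[f(Z^n_T)\mid\mathcal F_\theta]\le\psi(\theta,Z^n_\theta)+2C\,\mathbf 1_{\{P^n_\theta\le q\}}.\tag{3.5}$$

On $\{P^n_\theta>q\}$ there are two cases. If $\theta<T$, then $(\theta,Z^n_\theta)\in\Gamma$, and we use (2.1) and (3.4). If $\theta=T$, then $t_0=T$, and we use condition 3.

On $\{P^n_\theta\le q\}$, the left side of (3.5) is at most $C$. Indeed, if $\theta>t_n$, then $P^n_\theta=q$ by continuity. Hence $\theta<T$, as $P^n_T\in\{0,1\}$, and (2.1) and (3.4) apply. If $\theta=t_n$, then $t_n>0$, since $P^n_0\ge p_n>q$, and (2.1) gives the bound $V(t_n,z_n,0)\le C$. This proves (3.5).

**Step 3.** By Itô's formula and condition 1, $\psi(\cdot,Z^n)$ stopped at $\theta$ is a bounded local super-martingale, hence a super-martingale. Moreover, $1-P^n_\theta$ is non-negative and has mean at most $1-p_n$. Taking expectations in (3.5) and using Markov's inequality, we get

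$$\mathbb E[f(Z^n_T)]\le\psi(t_n,z_n)+2C\,\frac{1-p_n}{1-q}.$$

Let $n\to\infty$. $\square$

**Theorem 3.2** (Main Result: the boundary $p=1$). *Adopt (C1) and (C2). Suppose that $V^*(\cdot,1)$ is finite on $\mathrm{cl}(\mathcal P_1)$, as it is when $V^*$ has polynomial growth. Then $V^*(\cdot,1)$ is a viscosity sub-solution of (3.2). If Assumptions 3.1.1 and 3.1.2 also hold, then*

$$V_*(\cdot,1)=V^*(\cdot,1)=V_{1*}=V_1^*\quad\text{on }\mathrm{cl}(\mathcal P_1).$$

**Proof.** Recall that $V^*(\cdot,1)=w$ on $\mathrm{cl}(\mathcal P_1)$ and that $w=-\infty$ elsewhere. Adding $|t-t_0|^2+|z-z_0|^4$ to a test function, or $|z-z_0|^4$ at the terminal date, we may suppose that contact is strict.

**Step 1.** Let $t_0<T$, and let $w-\varphi$ have a strict local maximum, equal to zero, at $(t_0,z_0)$. Suppose that $(-\partial_t\varphi+\bar H_*\varphi)(t_0,z_0)>0$. By lower semi-continuity, $\mathcal L^u\varphi\le0$ on a small $Q$ for all $u$. Since $w$ is upper semi-continuous, $w<\varphi-\eta$ on $\Gamma$ for some $\eta>0$. Lemma 3.2 with $\psi=\varphi-\eta$ yields $w(t_0,z_0)<\varphi(t_0,z_0)$, a contradiction.

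**Step 2.** Let $w(T,\cdot)-\varphi$ have a strict local maximum, equal to zero, at $z_0$. Suppose that $\bar H_*\varphi(T,z_0)>-\infty$ and $\varphi(z_0)>f^*(z_0)$. For small $r,h$ and some $\kappa\ge0$, we have $\mathcal L^u\varphi\le\kappa$ on $Q$ for all $u$. Reducing $r$, we find $\eta>0$ with

$$f\le\varphi-\eta\ \text{ for }|z-z_0|\le r,\qquad w(T,\cdot)<\varphi-\eta\ \text{ for }|z-z_0|=r.$$

By upper semi-continuity, $w<\varphi-\eta$ on $\Gamma$ once $h$ is small enough. Lemma 3.2 with $\psi=\varphi-\eta+\kappa(T-t)$ yields $w(T,z_0)<\varphi(z_0)$, again a contradiction.

**Step 3.** From $V\ge V_1$, (C2) and (3.1), we obtain

$$V_{1*}\le V_*(\cdot,1)\le w,\qquad V_{1*}\le V_1^*\le w.$$

In particular, $V_{1*}$ and $w$ belong to $\mathcal K_1$. The first is a super-solution by Theorem 3.1, and the second is a sub-solution by Steps 1 and 2. Assumption 3.1.2 gives $w\le V_{1*}$, so all four functions agree. $\square$

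## 3.2 Characterization of $V(\cdot,p_{\min})$

The following conditions are contained in Assumption 3.2.2 and Standing Assumptions 5 and 6 of Bouveret (2018).

**Assumption 3.2.1.**

1. The process $X$ does not depend on $\nu$.
2. For all $(t,x)$, the set $\mathcal U_{t,x,0}$ of admissible controls at zero wealth is non-empty, and its elements keep $Y\equiv0$.
3. The function $V_2$ is real-valued and continuous on $[0,T)\times\mathcal O\times[0,\infty)$.
4. The function $p_{\min}$ is constant on $[0,T)\times\mathcal O$.

By conditions 1 and 2, we have $v_2=0$ and $V_2(t,x,0)=\mathbb E[f(X^{t,x}_T,0)]$. As $f$ is non-decreasing in $y$, every feasible point satisfies

$$V_2(t,x,0)\le V(t,z,p)\le V_2(t,z).\tag{3.6}$$

Every control in $\mathcal U_{t,z}$ succeeds on the event $\{g(X^{t,x}_T)=0\}$, whose probability we denote by $p_0(t,x)$. Bouveret (2018, Remark 3.13) states that $p_{\min}=p_0$. By condition 2, this is immediate when the infimum defining $v$ is attained. Appendix A proves it without attainment.

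**Proposition 3.1.** *Let conditions 1 to 3 hold. Let $t<T$, $p_0:=p_0(t,x)\le p<q\le1$ and $y>v(t,x,q)$. Then*

$$0\le V_2(t,z)-V(t,z,p)\le\frac{p-p_0}{q-p_0}\,\big(V_2(t,z)-V_2(t,x,0)\big).\tag{3.7}$$

**Proof.** Take any $\nu\in\mathcal U_{t,z}$, with wealth $Y$. Take $y'\in(v(t,x,q),y)$ and $\nu'\in\mathcal U_{t,x,y',q}$, with wealth $Y'$ and success event $A'$. Fix $\lambda\in\big(\frac{p-p_0}{q-p_0},1\big)$, and let $c$ be the $\lambda$-quantile of the standard normal law. For $0<h<T-t$, define

$$G_h:=\{W^1_{t+h}-W^1_t\le c\sqrt h\},\qquad B_h:=G_h\cap\{Y_{t+h}\ge Y'_{t+h}\}.$$

For every integrable $\xi$,

$$\mathbb E[\xi\mathbf 1_{B_h}]\to\lambda\,\mathbb E[\xi]\quad\text{as }h\downarrow0.\tag{3.8}$$

Indeed, $\mathbb P[G_h\setminus B_h]\to0$ because $y>y'$. Furthermore, $G_h\in\mathcal F_{t+h}$ has probability $\lambda$ and is independent of $\mathcal F_t$, while $\mathbb E[\xi\mid\mathcal F_{t+h}]\to\mathbb E[\xi\mid\mathcal F_t]$ in $L^1$.

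Now follow $\nu$, and switch to $\nu'$ at time $t+h$ if $B_h$ occurs. Off $B_h$, the resulting wealth is $Y$. On $B_h$, it dominates $Y'$ after the switch, by (F1). The new control thus belongs to $\mathcal U_{t,z}$. Its probability of success is at least

$$\mathbb P[A'\cap B_h]+\mathbb P[\{g(X_T)=0\}\setminus B_h].$$

By (3.8), this tends to $\lambda\mathbb P[A']+(1-\lambda)p_0>p$. Hence, for small $h$,

$$V(t,z,p)\ge\mathbb E[f(X_T,Y_T)\mathbf 1_{B_h^c}]+\mathbb E[f(X_T,0)\mathbf 1_{B_h}].$$

Apply (3.8) again and take the supremum over $\nu$ to get

$$V(t,z,p)\ge(1-\lambda)V_2(t,z)+\lambda V_2(t,x,0).$$

Finally, let $\lambda\downarrow\frac{p-p_0}{q-p_0}$. $\square$

**Theorem 3.3** (Main Result: the boundary $p=p_{\min}$). *Under Assumption 3.2.1,*

$$V_*(\cdot,p_{\min})=V^*(\cdot,p_{\min})=V_{2*}=V_2^*\quad\text{on }[0,T)\times\mathcal O\times[0,\infty).$$

**Proof.** By condition 3, $V_{2*}=V_2^*=V_2$. Let $(t_n,z_n,p_n)\in\mathrm{int}(\mathcal D_1)$ converge to $(t,z,p_{\min})$, with $t<T$. We show that $V(t_n,z_n,p_n)\to V_2(t,z)$.

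If $y=0$, this follows from (3.6) and condition 3. If $y>0$, then $v(t,x,p_{\min})=0$ and the continuity of $v$ provide $q>p_{\min}$ with $y_n>v(t_n,x_n,q)$ for large $n$. Since $p_0=p_{\min}$ by Lemma A.1, the right side of (3.7) at $(t_n,z_n,p_n)$ tends to zero. Condition 3 concludes the proof. $\square$

**Remark 3.2.** The continuity of $f$ and the polynomial growth of $V_*$, both assumed in Bouveret (2018), were not used. Condition 4 serves only to ensure that $p_{\min}=p_0$, and may be replaced by this identity.

# A Proof of the Identity $p_{\min}=p_0$

**Lemma A.1.** *Under conditions 1, 2 and 4 of Assumption 3.2.1, we have $p_{\min}=p_0=0$ on $[0,T)\times\mathcal O$.*

**Proof.** Let $\bar p<1$ be the constant value of $p_{\min}$. Since $p_0\le\bar p$, it suffices to rule out $\bar p>0$. We do so by giving a failing strategy a second attempt. For $t<T$, $y>0$ and $\nu\in\mathcal U$, put

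$$S^{t,z,\nu}:=\Big\{\min_{[t,T]}Y>0,\ Y_T>g(X_T)\Big\}.$$

**Step 1.** We have $v(t,x,\bar p)=0$ by continuity. Start from $y$ and use a control in $\mathcal U_{t,x,y/2,\bar p}$. By (F1),

$$Y>0\text{ on }[t,T]\quad\text{and}\quad\mathbb P[S^{t,z,\nu}]\ge\bar p.\tag{A.1}$$

Conversely, take any $\nu\in\mathcal U$. At the first zero of $Y$, switch to a control that keeps the wealth started from $(t,x,0)$ at zero. By pathwise uniqueness, $Y$ then stays at zero. This gives a control in $\mathcal U_{t,z}$ that succeeds on $S^{t,z,\nu}$.

**Step 2.** Fix $(t,z)$, a control $\nu$ as in (A.1), and $\varepsilon\in(0,\bar p)$. Write $S:=S^{t,z,\nu}$. Choose $s\in(t,T)$ and $E\in\mathcal F_s$ with $\mathbb P[S\triangle E]<\varepsilon$.

By (A.1) and (F2), each $\zeta\in\mathcal O\times(0,\infty)$ has a control $\nu^\zeta$, depending only on increments after $s$, such that

$$\mathbb P[S^{s,\zeta',\nu^\zeta}]>\bar p-\varepsilon\quad\text{at }\zeta'=\zeta.$$

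This event is an open condition on the path, and the path is continuous in probability with respect to $\zeta'$. The inequality therefore holds for all $\zeta'$ in an open neighborhood $N_\zeta$ of $\zeta$. Finitely many of these neighborhoods contain $Z_s$ with probability at least $1-\varepsilon$.

On $E^c$, switch at time $s$ to the control attached to the first of them that contains $Z_s$, if there is one. Otherwise keep $\nu$. By (F2), the new control $\tilde\nu$ satisfies

$$\mathbb P[S^{t,z,\tilde\nu}]\ge\mathbb P[S]-\varepsilon+(\bar p-\varepsilon)\big(1-\mathbb P[S]-2\varepsilon\big).$$

As $\varepsilon\downarrow0$, the right side tends to a limit of at least $\bar p+\bar p(1-\bar p)$. Since $y>0$ was arbitrary, Step 1 shows that $v(t,x,p)=0$ for every $p<\bar p+\bar p(1-\bar p)$. This contradicts $p_{\min}(t,x)=\bar p\in(0,1)$. $\square$
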